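# The Limit Fronts of Nonmonotone Front Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Pareto optimal points Mansueto's nonmonotone Front Descent method reaches in the limit, and how the answer depends on its memory $M$. We show that memory can stop exploration. For every $N\ge1$ there is a strongly convex problem on which the iterate sets converge to the whole Pareto set if $M<N$, but consist of two points forever if $M\ge N$. Memory can also make refinement explore. On a family of convex quadratic problems, with the exploration phase omitted, two starting points generate a Cantor set of Pareto optimal limits. We compute its Hausdorff dimension, which increases strictly with $M$.

**Mathematics Subject Classification:** 90C29 · 90C30

## 1 Introduction

Our setting is the multi-objective problem
$$\min_{x\in\Omega}F(x)=(f_1(x),\dots,f_m(x))^\top,\tag{1}$$
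with $\Omega\subset\mathbb R^n$ a box and $F$ continuously differentiable.

Front Descent methods [1, 9, 10] apply the descent directions of [4, 6] to a list of mutually nondominated points. A *refinement* phase improves each point, and an *exploration* phase adds new ones. Following the nonmonotone line searches of [7, 12], Mansueto [11] introduced a variant, `FPD_NMT`, in which both phases test their steps against a reference set. This set is built from the front of least hyper-volume among the last $M+1$ iterates.

The guarantees available for these methods concern stationarity [2, 10, 11], so they do not distinguish two Pareto points from a complete front. The holes left by the method of [1] were pointed out in [9], which led to the present exploration rule. Limit sets have also been studied for archives fed by a stochastic generator [13]. To our knowledge, the effect of nonmonotone memory on the limit set has not been examined. It is suggested in [11, Section 3] that an older reference broadens exploration, because it admits longer steps. Yet in the supplementary experiments of that work, $M=20$ gives the longest steps and $M=4$ the best fronts.

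Here we determine the limit set exactly, as a function of $M$, for two families of problems. They show that memory can exchange the roles of the two phases.

- **Exploration can stop adding points.** For any prescribed $N$, the unmodified method can recover the entire Pareto set for all $M<N$ and only its two endpoints for all $M\ge N$ (Theorem 1). The case $N=1$ separates the monotone method from all its nonmonotone versions at once.
- **Refinement can create uncountably many limit points.** Monotone refinement never enlarges the list. With memory, it can converge to a Cantor set whose dimension grows with $M$ (Theorem 2). Through the hyper-volume rule, a single remote point decides whether this happens (Proposition 1).

Section 2 recalls the method. Sections 3 and 4 treat exploration and refinement, respectively, and Section 5 concludes.

## 2 The Nonmonotone Front Descent Framework

We say that $x$ *covers* $x'$ if $F(x)\le F(x')$ componentwise. It *dominates* $x'$ if moreover $F(x)\ne F(x')$, and *strictly dominates* $x'$ if $F(x)<F(x')$. We write $\operatorname{nd}(X)$ for the nondominated points of $X$. To *insert* a point in a set means to add it and remove the points it dominates.

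For nonempty $I\subseteq\{1,\dots,m\}$, let $v^I(x)$ and $\theta^I(x)$ be the solution and the optimal value of
$$\min_{x+d\in\Omega}\ \max_{j\in I}\nabla f_j(x)^\top d+\tfrac12\|d\|^2.$$
We drop $I$ when it contains all indices. We set $D(x)=\max_j\nabla f_j(x)^\top v(x)$ and $\Theta(X)=\min_{x\in X}\theta(x)$.

The hyper-volume $V(X)$ is the measure of $\bigcup_{x\in X}[F(x),\zeta]$. As in [11], $\zeta$ is the componentwise maximum of $F$ over the solutions generated so far, that is, the starting and the inserted points.

**Algorithm `FPD_NMT`** [11]. Take a finite set $X^0$ of mutually nondominated points, an integer $M\ge0$, tolerances $\sigma_k\ge0$, and $C^{-1}=\emptyset$. Each line search returns the first acceptable $\alpha$ among $\alpha_0,\alpha_0\delta,\alpha_0\delta^2,\dots$ Iteration $k$ has three steps.

1. Let $X^{l(k)}$ minimize $V$ among the sets $X^i$ with $\max\{k-M,0\}\le i\le k$. Put $\bar C^k=\operatorname{nd}(X^{l(k)}\cup C^{k-1})$. The *reference set* $C^k$ consists of $\bar C^k$ and the points of $X^k$ that cover no point of $\bar C^k$. Set $\hat X^k=C^k$.
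2. Consider each $x\in X^k$ in turn. Skip it if a point of the current $\hat X^k$ dominates it, and otherwise run two phases.
   - *Phase 1 (refinement).* If $\theta(x)\ge-\sigma_k$, put $z=x$. Otherwise search for $z=x+\alpha v(x)$ such that
     $$F(z)\le F(c)+\gamma\alpha D(x)\mathbf 1\tag{2}$$
     for some $c\in\hat X^k$ covered by $x$. If $x$ covers no point of $\hat X^k$, use $c=x$. Insert $z$ in $\hat X^k$.
   - *Phase 2 (exploration).* For each proper subset $I$ with $\theta^I(z)<0$, as long as $z\in\hat X^k$, search for a point $z+\alpha v^I(z)$ covered by no point of $\hat X^k$, and insert it.
3. Let $\bar X^{l(k)}$ minimize $V$ among $\hat X^k$ and the sets $X^i$ with $\max\{k+1-M,0\}\le i\le k$. Put $X^{k+1}=\operatorname{nd}(\hat X^k\cup\bar X^{l(k)})$.

For $M=0$ this is the monotone method `FPD`. For every $M$, a step satisfying (2) with $c=x$ is acceptable in Phase 1.

**Assumption 1.** We have $m=2$, $\alpha_0=1$, $\delta=1/2$ and $0<\gamma\le10^{-2}$. Points are processed by nondecreasing $\theta$, and $I=\{1\}$ precedes $I=\{2\}$.

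These parameters include those used in the experiments of [11], and the order of the points satisfies [11, Assumption 1]. The opposite order of the subsets is handled by renaming the objectives. In all runs below the minimizers of $V$ are unique and $\bar X^{l(k)}=X^{l(k+1)}$, so [11, Assumption 2] holds as well.

We use the following form of [10, Lemma 5.12].

**Lemma 1.** *Let $X$ be a nonempty finite set of mutually nondominated points, with $F\le\zeta$ on $X$. If each point of $X$ is strictly dominated by a point of $X'$, then $V(X')>V(X)$.*

The conclusion holds for every such $\zeta$, so updates of $\zeta$ do not affect it. Convergence of sets is always meant in the Hausdorff distance.

## 3 A Memory Threshold for Exploration

Phase 2 compares a trial point with $\hat X^k$, which need not contain the unprocessed points of $X^k$. A trial that is worse than one of these may therefore be accepted. It ends the backtracking and is deleted later in the same iteration. We show that this can happen at every iteration.

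**Assumption 2.** One of the following holds:

- (a) $\sigma_k=0$ for all $k$. We then put $\nu=1$ and $\beta=1$.
- (b) $\sigma_k\ge\beta^22^{-k}$ for some $\beta\in(0,1]$ and all $k$. We then put $\nu=0$.

Case (b) includes all constant positive tolerances and all polynomially decaying ones.

Fix an integer $N\ge1$ and define
$$\rho=2^{-(N+2)^2},\qquad\lambda=\rho^{1+\nu},\qquad\eta_k=\tfrac12\beta\lambda^{k+N},\qquad\varepsilon=\eta_1^2,$$
$$q(s)=\rho+s(1-s),\qquad\mu(s)=q(s)^\nu\,\frac{1+q(s)}2.$$
On $[0,1]$ we have $\rho\le q\le1/3$ and $\mu\le2/3$. Our problem, on $\Omega=[0,1]^2$, is
$$f_1(s,y)=\frac{(2-s)^2}{\varepsilon}+h(s,y),\qquad f_2(s,y)=(1+s)^2+h(s,y),\qquad h(s,y)=\frac{1-q(s)}2\,y^2.\tag{3}$$
As in common test problems [8], $s$ is a position along the front and $y$ a distance from it. We call $s$ the *column* and $y$ the *height* of a point. Put
$$P_k=(0,\beta\lambda^k)\quad(k\ge0),\qquad Q_k=(1,\eta_k)\quad(k\ge1),\qquad Q_0=\Big(1-\varepsilon,\ \frac{\eta_1}{q(1-\varepsilon)^{1+\nu}}\Big).$$
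Throughout this section, Assumptions 1 and 2 hold and $X^0=\{P_0,Q_0\}$.

**Lemma 2.**

- *(a) Both objectives are strongly convex on $\Omega$, and the Pareto set is $[0,1]\times\{0\}$.*
- *(b) Within a column, a lower point strictly dominates a higher one. If $(s',y')$ covers $(s,y)$, then $|s-s'|\le y^2/4$.*
- *(c) A point of positive height is processed before every point of at most half its height.*
- *(d) Let $(s,y)$, with $0<y\le\beta(2/3)^k$, be processed at iteration $k$. Phase 1 returns $z=(s,q(s)^\nu y)$, and $\theta^{\{1\}}(z),\theta^{\{2\}}(z)<0$. The first two trials of each Phase 2 search are*

| | $\alpha=1$ | $\alpha=1/2$ |
|---|---|---|
| $I=\{1\}$ | $(1,\ q(s)^{1+\nu}y)$ | $((1+s)/2,\ \mu(s)y)$ |
| $I=\{2\}$ | $(0,\ q(s)^{1+\nu}y)$ | $(s/2,\ \mu(s)y)$ |

- *(e) No point of column $1-\varepsilon$ covers a point of column $1$. The point $Q_0$ has height at most $\beta\lambda/2$ and is not covered by $(1,\beta\lambda)$. Both $Q_0$ and its Phase 1 output are strictly dominated by $Q_1$.*

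*Proof.* (a) In each Hessian, the diagonal entries are at least $2$ and $2/3$, and the off-diagonal entry $(2s-1)y$ has modulus at most $1$. The Hessians are thus uniformly positive definite. Both objectives increase strictly with $y$, while on $y=0$ one decreases and the other increases strictly with $s$.

(b) The first claim was just observed. If $s'>s$, comparing the values of $f_2$ gives $2(s'-s)\le h(s,y)\le y^2/2$. If $s'<s$, use $f_1$ in the same way.

(c), (d) We have $\partial_sf_1\le-3/2$, $\partial_sf_2\ge3/2$, and $\partial_yf_1=\partial_yf_2=(1-q)y$. Hence
$$v^{\{1\}}=(1-s,\,-(1-q)y),\qquad v^{\{2\}}=(-s,\,-(1-q)y).$$
Moreover, $\max_j\nabla f_j^\top d\ge(1-q)y\,d_2$, with equality when $d_1=0$. Therefore
$$v=(0,-(1-q)y),\qquad\theta=\tfrac12D=-\tfrac12(1-q)^2y^2.$$
Since $2/3\le1-q\le1$, this proves (c). If $\nu=0$, then $|\theta|\le\beta^2(4/9)^k\le\sigma_k$, and Phase 1 does not move. If $\nu=1$, the unit step changes each objective by $\frac12(1+q)D\le\gamma D$, so it is accepted. The rest of (d) follows from the formulas for $v^{\{1\}}$ and $v^{\{2\}}$.

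(e) In column $1-\varepsilon$ we have $f_1\ge1/\varepsilon+2$, and in column $1$ we have $f_1\le1/\varepsilon+1/2$.

Next, $\rho\le q(1-\varepsilon)\le2\rho$, so the height of $Q_0$ is at most $\eta_1/\lambda\le\beta\lambda/2$. It follows that $f_2(Q_0)\le4+\beta^2\lambda^2/8<f_2(1,\beta\lambda)$.

Finally, the Phase 1 output $z$ of $Q_0$ has height $\eta_1/q(1-\varepsilon)\ge8\eta_1$. Thus $h(z)-h(Q_1)>4\varepsilon\ge4-(2-\varepsilon)^2$, which gives $F(Q_1)<F(z)\le F(Q_0)$. ∎

**Lemma 3.** *We have $X^k=\{P_k,Q_k\}$ for $k\le M+1$. If $M\ge N$, this holds for all $k$, and every line search accepts its first trial.*

*Proof.* Suppose the formula holds up to index $k$, and that $k\le M$ or $M\ge N$. Each $P_i$ and $Q_i$ is strictly dominated by its successor. By Lemma 1, Step 1 has always selected the oldest available set, and so $C^k=X^j$ with $j=\max\{k-M,0\}$.

The point $P_k$ is processed first. Its first trial for $I=\{1\}$ is $W=(1,\beta\lambda^{k+1})$. No point of column $0$ covers $W$, by Lemma 2(b). Nor does $Q_j$. For $j=0$ this is Lemma 2(e). For $j>0$ we have $M\ge N$, and hence
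$$\eta_{k-M}\ge\tfrac12\beta\lambda^k>\beta\lambda^{k+1}.$$
So $W$ is inserted. The first trial for $I=\{2\}$ is $P_{k+1}$, which is inserted too.

The point $Q_k$ is not dominated by $W$. This follows from Lemma 2(e) if $k=0$, and from $\eta_k<\beta\lambda^{k+1}$ otherwise. It is therefore processed, and its first trial is $Q_{k+1}$. This point strictly dominates $W$, $Q_j$ and the Phase 1 output of $Q_k$. It is accepted, and the removal of that output ends Phase 2.

Thus $\hat X^k=\{P_{k+1},Q_{k+1}\}$. This set dominates all earlier points, so Step 3 leaves it unchanged. ∎

We now turn to $M<N$, where the run is described by a tree of columns.

**Definition 1.** The root is $0$ and has level $0$. Every node $s$ has the child $(1+s)/2$. A node of level greater than $M$ also has the child $s/2$. For a node $s$ of level $n$, put
$$y_k(s)=\beta\lambda^{k-n}\prod_{s''}\mu(s''),\qquad w_k(s)=q(s)^{1+\nu}y_k(s),$$
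where $s''$ runs over the $n$ proper ancestors of $s$.

A node of level $n\ge1$ is an odd multiple of $2^{-n}$ in $(0,1)$, and its parent is $2s\bmod1$. Distinct nodes are therefore distinct columns. The only node of level $n\le M+1$ is $s_n=1-2^{-n}$. By Lemma 2(d), $w_k(s)$ is the height of the unit trials made from $(s,y_k(s))$.

If $s'$ is a child of $s$, then $y_{k+1}(s')=\mu(s)y_k(s)=\lambda y_k(s')$. Consequently,
$$\frac{y_k(s')}{y_k(s)}\ge\frac1{2\rho}>2,\qquad\frac{w_k(s')}{w_k(s)}=\frac{q(s')^{1+\nu}}{\lambda}\cdot\frac{1+q(s)}{2q(s)}>1.\tag{4}$$
For $1\le i\le n\le M+1\le N$ we have $q(s_i)\ge2^{-n-1}$, and so
$$1>q(s_n)^{1+\nu}\prod_{i=0}^{n-1}\mu(s_i)\ge\rho^\nu\,2^{-n-(n+1)^2}>\lambda.$$
This gives
$$\beta\lambda^{k-n+1}<w_k(s_n)<\beta\lambda^{k-n}\qquad(1\le n\le M+1).\tag{5}$$

**Lemma 4.** *Let $M<N$ and $k\ge M+1$. Then:*

- *(i) $X^k$ consists of $Q_k$ and the points $(s,y_k(s))$, for all nodes $s$ of level at most $k-M-1$;*
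- *(ii) $C^k$ consists of the highest point of $X^{k-M}\cup\dots\cup X^k$ in each occupied column.*

*Proof.* For $k=M+1$, Lemmas 1 and 3 give (i) and $C^{M+1}=X^1$, which is (ii). Assume both claims up to index $k$.

Consider the points of $X^{k-M},\dots,X^k$, together with the Phase 1 outputs and the trials with $\alpha\in\{1,1/2\}$ of iteration $k$. Their columns lie in $2^{-(k-M)}\mathbb Z$, and their heights are at most $(2/3)^{k-M}$. Since $4/9<1/2$, Lemma 2(b) shows that two such points in different columns are incomparable. Hence $\hat X^k$ holds at most one point per column. A trial is accepted exactly when its column is empty or holds a higher point.

By (4) and Lemma 2(c), every node is processed before its parent, and $Q_k$ comes last. We claim that each node $s$ is not skipped, inserts $(s',y_{k+1}(s'))$ for each child $s'$, and otherwise changes only columns $s$ and $0$. We verify this by induction along the processing order.

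*The node is not skipped.* If $s\ne0$, its parent has not been processed. Column $s$ thus still holds its point of $C^k$, whose height is at least $y_k(s)$. If $s=0$, the column holds $P_{k-M}$ or a unit trial from a node of positive level. By (4) and (5), such a trial has height at least $w_k(s_1)>\beta\lambda^k$. In neither case is $P_k$ dominated.

*The unit trial for $I=\{1\}$ is rejected.* Column $1$ holds $Q_{k-M}$, and $M<N$ gives
$$w_k(s)\ge w_k(0)=\beta\lambda^{k+1}>\eta_{k-M}.$$

*The unit trial for $I=\{2\}$ is rejected exactly when the level exceeds $M$.* Column $0$ initially holds $P_{k-M}$, of height $\beta\lambda^{k-M}$. If the level of $s$ exceeds $M$, then $w_k(s)\ge w_k(s_{M+1})>\beta\lambda^{k-M}$, and the trial is rejected. Otherwise $w_k(s)<\beta\lambda^{k-M}$, and every node processed so far is a descendant of $s$. By (4), the trial is then lower than all earlier unit trials, so it is accepted. For the root, this trial is $P_{k+1}$.

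*After a rejection, the trial with $\alpha=1/2$ is accepted.* It equals $(s',y_{k+1}(s'))$ for the corresponding child $s'$. Column $s'$ is either empty or holds the Phase 1 output of $s'$, whose height is at least
$$\rho^\nu y_k(s')>\lambda y_k(s')=y_{k+1}(s').$$
Since $s'\ne s$, this insertion does not remove the Phase 1 output of $s$. Both searches therefore take place, and the claim is proved.

Finally, $Q_k$ is not dominated by $Q_{k-M}$. It produces $Q_{k+1}$, which ends its Phase 2. Now $\hat X^k$ is the set described in (i) for index $k+1$. Every earlier point is strictly dominated by one of its points, so $X^{k+1}=\hat X^k$. Lemma 1 gives $l(k+1)=k+1-M$.

Merging $C^k$ with $X^{k+1-M}$ leaves the points of the latter in the columns it occupies, and does not change the other columns. Step 1 then adds exactly those points of $X^{k+1}$ whose columns are still empty. This is (ii) for index $k+1$. ∎

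We can now state the first main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $N\ge1$, and apply `FPD_NMT` to the strongly convex problem (3) from $X^0=\{P_0,Q_0\}$.*

- *(i) If $0\le M<N$, then $X^k$ converges geometrically to the whole Pareto set $[0,1]\times\{0\}$.*
- *(ii) If $M\ge N$, then $|X^k|=2$ for all $k$, and $X^k$ converges to the two endpoints of the Pareto set.*

*Proof.* Part (ii) follows from Lemma 3. For (i), the nodes of level $M+1+j$ are the numbers $(s_{M+1}+i)2^{-j}$ with $0\le i<2^j$. All heights in $X^k$ are at most $(2/3)^k$. By Lemma 4, for $k\ge2M+2$ the Hausdorff distance to the Pareto set is at most $2^{2M+2-k}+(2/3)^k$. ∎

*Remark 1.* In case (ii), $\Theta(X^k)\to0$ geometrically and no line search ever backtracks. The stationarity measure and the step sizes thus give no warning, although the limit has zero hyper-volume with respect to the nadir point of the front. The construction is a worst case in exact arithmetic. It relies on the equal contraction rates $q(0)=q(1)$, and we do not claim that it survives arbitrary perturbations of $F$.

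## 4 Cantor Fronts Generated by Refinement

In this section we omit Phase 2 and take $\sigma_k=0$, so the method is only asked to polish a given set. The parameters are those of Assumption 1, but the processing order may be arbitrary. For $M=0$, each new point replaces its predecessor and $|X^k|$ cannot increase. For $M\ge1$, a new point may be incomparable with its predecessor, which Step 3 can later restore.

On $\Omega=[-1,1]^2$, consider
$$f_1(t,y)=t+\frac a2y^2,\qquad f_2(t,y)=-t+\frac b2y^2.\tag{6}$$
The Pareto set is $[-1,1]\times\{0\}$. Put $g=(a+b)/2$, $x_0=(0,y_0)$ and $R_k=(1,(1-b)^k)$. The following assumption holds throughout the section.

**Assumption 3.** $2.9\le a\le3.1$, $\ 0<y_0\le b\le10^{-2}$, and $M\le1/(3b)$.

At a point $(1,y)$ with $y>0$ we have $v=v^{\{2\}}=(0,-by)$, because $f_1$ decreases faster than $f_2$ along this direction. There $\theta=D/2=-b^2y^2/2$, and the unit step lowers each objective by at least $b^2y^2/2$. Phase 1 therefore maps $R_k$ to $R_{k+1}$.

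To a point $x=(t,y)$ we attach the interval
$$J(x)=[-f_2(x),\,f_1(x)].$$
It contains $t$ and has length $|J(x)|=gy^2$. A point $x$ covers $x'$ exactly when $J(x)\subseteq J(x')$. The intervals $J(R_k)$ are disjoint from $J(x_0)$. We denote the long and the short step by $Lx=x+v(x)$ and $Sx=x+\frac12v(x)$.

**Lemma 5.** *Let $x=(t,y)$ with $y\ne0$ and $J(x)\subseteq J(x_0)$. In the increasing affine coordinate that maps $J(x)$ to $[0,1]$:*

- *(a) $J(Lx)\subset[1.4,1.9]$, and its length lies in $[0.19,0.32]$;*
- *(b) the length of $J(Sx)$ lies in $[0.04,0.08]$, and $J(L^iSx)\subset[0.71,0.95]$ for all $i\ge0$.*

*With $c=x$ in (2), the line search maps $x$ to $Sx$ and maps each $L^iSx$ to $L^{i+1}Sx$.*

*Proof.* Put $e=(a-b)/2$, $\kappa=b/(a+b)$ and $\omega=g/(1+e^2y^2)$. As $|y|\le10^{-2}$, we have $\omega\in[1.44,1.56]$ and $\kappa\le0.004$.

The vector $\omega(-ey^2,y)$ is the convex combination of $\nabla f_1$ and $\nabla f_2$ with weights $(1\mp e\omega y^2)/2$. It has the same inner product $g\omega y^2$ with both gradients, and its negative is a feasible step. The optimality conditions thus give
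$$v(x)=\omega(ey^2,-y),\qquad D(x)=-\omega|J(x)|.$$
Writing $p=\alpha\omega$ and expanding (6), we find in the stated coordinate
$$J(x+\alpha v(x))=\big[\,p-\kappa p^2,\ 1-p+(1-\kappa)p^2\,\big],\tag{7}$$
an interval of length $(1-p)^2$.

Taking $p\in[1.44,1.56]$ gives (a). Taking $p\in[0.72,0.78]$ gives the length of $J(Sx)$ and the inclusion $J(Sx)\subset[0.71,0.83]$. By (a), each subsequent long step moves the interval to the right, and advances its right endpoint by at most $0.9$ times its length. Inductively, that endpoint stays below
$$0.83+\frac{0.9\cdot0.08}{1-0.32}<0.95.$$
This proves (b).

For the steps in the last claim, (2) requires the new interval to lie in $J(x)$ with a margin at both ends. This margin is at most $1.56\,\gamma|J(x)|<0.05|J(x)|$. So $Lx$ is rejected by (a), and the stated steps are accepted by (b). ∎

We describe the run by a tree of points with a timetable.

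**Definition 2.** The root is $x_0$, with starting time $T(x_0)=0$. Every node $x$ has the $M+1$ children $x^{(i)}=L^iSx$, for $0\le i\le M$. Their starting times are
$$T(x^{(i)})=T(x)+M+1+i\quad(i<M),\qquad T(x^{(M)})=T(x)+M+1.$$
A node $x$ is *active* at time $k$ if $T(x)\le k\le T(x)+M$. Its *representative* at that time is $x$ if $k=T(x)$, and $x^{(k-T(x)-1)}$ otherwise.

By Lemma 5, the intervals of the children of $x$ are pairwise disjoint and lie in the interior of $J(x)$. A child starts only after its parent has ceased to be active. Nodes that are active at the same time therefore have disjoint intervals.

We also need a bound on these intervals. A node $x$ of level $n$ satisfies $|J(x)|\le0.3^{2n}gy_0^2$ and $T(x)\le(2M+1)n$. If it is active at time $k$, then $2n\ge2k/(2M+1)-1$. Assumption 3 gives $(1-b)^{2M+1}\ge1-(2M+1)b\ge0.3$. Hence
$$|J(x)|\le\frac{gy_0^2}{0.3}(1-b)^{2k}\le\frac b{10}(1-b)^{2k}=:\ell_k.\tag{8}$$

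**Lemma 6.** *Let $X^0=\{x_0,R_0\}$. For every $k$:*

- *(i) $X^k$ consists of $R_k$ and the representatives of the nodes active at time $k$;*
- *(ii) $C^k$ consists of $R_{\max\{k-M,0\}}$ and the nodes active at time $k$;*
- *(iii) $V(X^0)<\dots<V(X^k)$.*

*Proof.* The claims hold for $k=0$. Assume them up to index $k$.

*Step 2.* Active nodes have disjoint intervals, so their representatives are processed independently and none is skipped. For the representative of $x$, the only available point $c$ in (2) is $x$. By Lemma 5, Step 2 ends with
$$\hat X^k=\{R_{k+1}\}\cup\{x^{(k-T(x))}:x\text{ is active at time }k\}.$$

*Hyper-volume.* Every inserted point covers $x_0$ or $R_0$, so $\zeta=(f_1(R_0),f_2(x_0))$ throughout. By Lemma 5 and (8), each point of $X^k$ has a successor in $\hat X^k$ with smaller $f_2$ and with $f_1$ larger by at most $\ell_k$. Each horizontal section of the dominated region thus loses length at most $\ell_k$. The total area lost is at most $2\ell_k$.

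On the other hand, the region gains the rectangle
$$\big(f_1(R_{k+1}),f_1(R_k)\big)\times(-0.9,-0.1),$$
whose area is $0.4\,ab(2-b)(1-b)^{2k}>2\ell_k$. Hence $V(X^{k+1})\ge V(\hat X^k)>V(X^k)$, proving (iii).

For $M=0$, claims (i) and (ii) now follow from $C^{k+1}=X^{k+1}=\hat X^k$. Let $M\ge1$. Both Step 3 and the next Step 1 then select $X^j$, where $j=\max\{k+1-M,0\}$.

*The next iterate.* Apart from $R_j$, the set $X^j$ contains two kinds of points. The first are the nodes with starting time $j$. These are active at time $k$, so each is dominated by a child in $\hat X^k$. The second are the points $x^{(i)}$ with $i<M$ and $T(x)+i+1=j$. These are exactly the children of index $i<M$ that start at time $k+1$.

Besides $R_{k+1}$, the set $\hat X^k$ consists of the new representatives of the nodes that remain active, and of the children of index $M$ that start at time $k+1$. Together with the points of the second kind, these are all the representatives at time $k+1$. Their intervals are disjoint, and $R_{k+1}$ dominates $R_j$. This proves (i).

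*The next reference set.* The nodes in $C^k\cup X^j$ are those active at time $k$ and those of the second kind. A node $x$ that ceases to be active is removed by its child $x^{(0)}$, which is of the second kind. Thus $\bar C^{k+1}$ consists of $R_j$ and all nodes active at time $k+1$, except the newly started children of index $M$. These children cover no point of $\bar C^{k+1}$, whereas every other point of $X^{k+1}$ covers one. Step 1 adds precisely these children, proving (ii). ∎

**Theorem 2.** *Let Assumption 3 hold. Apply `FPD_NMT` without Phase 2, with $\sigma_k=0$, to problem (6) from $X^0=\{x_0,R_0\}$. Then $X^k$ converges to $(K_M\cup\{1\})\times\{0\}$, where $K_0$ is a single point and $K_M$ is a Cantor set for $M\ge1$. The Hausdorff dimension $d_M$ of $K_M$ is the unique solution $d\ge0$ of*
$$\sum_{i=0}^M\Big[\Big(1-\frac g2\Big)^2(g-1)^{2i}\Big]^d=1.\tag{9}$$
*In particular, $d_M$ increases strictly with $M$.*

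*Proof.* Define
$$K_M=\bigcap_{n\ge0}\ \bigcup_{x\text{ of level }n}J(x).$$
Every point $(t,y)\in X^k\setminus\{R_k\}$ is a node. Its interval contains $t$ and a point of $K_M$, and has length $gy^2\le\ell_k\to0$.

Conversely, $x^{(0)}$ starts as soon as $x$ ceases to be active. For $k\ge T(x)$, the set $X^k$ therefore contains $x$ or a descendant of $x$. Each level is finite and the interval lengths tend to zero uniformly. Together with $R_k\to(1,0)$, this proves convergence.

For $M=0$, the intervals form one nested sequence and $K_0$ is a point. For $M\ge1$, each interval contains at least two disjoint intervals of the next level, so $K_M$ is a Cantor set.

Put $r_i=(1-g/2)^2(g-1)^{2i}$. By (7) and $\omega=g+O(y^2)$,
$$|J(x^{(i)})|=r_i\,|J(x)|\,\big(1+O(|J(x)|)\big).$$
Lengths decrease geometrically along each branch. The interval with address $i_1,\dots,i_n$ thus has length within constant factors of $r_{i_1}\cdots r_{i_n}$. By Lemma 5, the gaps between its children are at least a fixed fraction of its length. Consequently, if the addresses of two points of $K_M$ have longest common prefix $i_1,\dots,i_n$, their distance is within constant factors of this product.

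Since $\sum_ir_i<1$, there are similarities with ratios $r_i$ that map $[0,1]$ to disjoint subintervals. Their invariant set satisfies the same distance estimate, so matching addresses gives a bi-Lipschitz bijection with $K_M$. By Moran's formula [3, Theorem 9.3], a self-similar set with disjoint pieces has the dimension $d$ determined by $\sum_ir_i^d=1$. This is (9). Increasing $M$ adds a positive term to the sum and hence increases its root. ∎

For example, $a=2.99$ and $b=0.01$ allow all $M\le33$, and (9) becomes $\sum_{i=0}^M4^{-(i+2)d}=1$. The memories tested in [11] give $d_2\approx0.276$, $d_4\approx0.325$ and $d_{20}\approx0.347$.

**Corollary 1.** *In the setting of Theorem 2, let $M\ge1$ and $\tau>0$. If $\Theta(X^k)\ge-\tau$, then*
$$|X^k|\ge\frac12\Big(\frac{b^2}{2\tau}\Big)^{\chi},\qquad\chi=\frac{\log2}{2(M+1)\,|\log(1-b)|}.$$

*Proof.* The $2^n$ nodes with addresses in $\{0,M\}^n$ all start at time $n(M+1)$. Hence $|X^k|\ge2^{\lfloor k/(M+1)\rfloor}$. Combine this with $\frac12b^2(1-b)^{2k}=|\theta(R_k)|\le\tau$. ∎

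*Remark 2.* For fixed $M\ge1$, we have $\chi\to\infty$ as $b\to0$, while $F$ and its derivatives stay bounded. With zero tolerances, nonmonotone refinement therefore admits no evaluation bound of fixed polynomial degree in $1/\tau$, even on convex quadratics in two variables. For $M=0$, the same problems require $O(\log(1/\tau))$ evaluations. For comparison, single-point steepest descent has an $O(1/\tau)$ bound on unconstrained nonconvex problems [5].

The points $R_k$ are never comparable with a descendant of $x_0$. They act on these descendants only through the hyper-volume rule, and without them the Cantor set disappears.

**Proposition 1.** *In the setting of Theorem 2, take instead $X^0=\{x_0\}$. Then $|X^k|=1$ for all $k$.*

*Proof.* As long as all inserted points are nodes, $\zeta=F(x_0)$. Normalize $J(x_0)$ to $[0,1]$. A node $x\ne x_0$ has $J(x)=[B,1-A]$ with $B\ge0.71$ and $A\le0.29$, and $V(\{x\})$ is a fixed multiple of $AB$.

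Suppose that $Lx$ is also a node, and let $\ell$ be the normalized length of $J(x)$. By (7), the long step increases $B$ by at most $\omega\ell$ and decreases $A$ by at least $0.43\,\omega\ell$. As $A<0.43B$, it strictly decreases $AB$. Together with Lemma 1, this gives, for every node $x$,
$$V(\{x^{(0)}\})>\dots>V(\{x^{(M)}\})>V(\{x\}).\tag{10}$$

Suppose that $X^k=C^k=\{x\}$ for a node $x$, and that $V(X^k)<V(X^i)$ whenever $\max\{k-M,0\}\le i<k$. This holds for $k=0$. By Lemma 5 and (10), $X^k$ is selected for as long as it is available, and iterations $k,\dots,k+M$ produce $x^{(0)},\dots,x^{(M)}$ in turn. Merging with $\{x\}$ restores nothing, because these points dominate $x$.

At iteration $k+M$, Step 3 compares the singletons of the $M+1$ children. By (10), it selects the newest. Thus $X^{k+M+1}=C^{k+M+1}=\{x^{(M)}\}$, and the hypothesis holds again at index $k+M+1$. ∎

## 5 Conclusions

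The memory of nonmonotone Front Descent can decide which part of the Pareto set is found. On a strongly convex problem, one additional unit of memory can reduce the limit from the whole Pareto set to two points. Conversely, memory can turn refinement into a branching process with a limit of positive dimension, controlled through the hyper-volume by a remote point.

Two questions remain open. The first is whether, with both phases present, memory can also secure the whole front of a convex problem on which the monotone method fails. The second is how large the dimension generated by refinement alone can be when there are more than two objectives.
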